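# An Extremum-Seeking Regulator That Learns Its Own Dither: Loss of Set-Point Regulation, a Sharp Excitation Threshold and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the extremum-seeking regulator of Wang, Guay, Xu and Dochain, the dither that handles the unknown control direction also enters the estimator of the exosystem. This paper determines its effect near a set point that requires a nonzero input, for an internal model of order at least three and a large fixed gain. If the exogenous signal is constant and the dither frequency $\omega$ is large, every solution from a given compact set switches the internal model off permanently within time $O(\omega^3)$. The estimated exosystem acquires the eigenvalues $\pm i\omega(1+o(1))$, and the error settles near a nonzero offset independent of $\omega$. If the other harmonics are present with small comparable amplitudes, the threshold between loss of regulation and local regulation is of order $\omega^{-3/2}$. A classical switching leakage removes the need for excitation, for oscillatory as well as constant signals, provided the modeled frequencies are distinct. Semi-globally, the error is then at most $C\big((1+t)^{-1/2}+\omega^{-1/2}+\bar d\big)$, where $\bar d\le1$ bounds an unmodeled disturbance. The constant $C$ is uniform over bounded amplitudes, including arbitrarily small ones.

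## 1. Introduction

A regulator that faces an uncertain exosystem has to find out which frequencies to reproduce. If the control direction is unknown, it also has to probe the plant. Wang, Guay, Xu and Dochain (2023) combined the two mechanisms for the systems

$$
\begin{aligned}
\dot z&=F(w)z+G(y,v,w)y+D_1(v,w)+d_z(t),\\
\dot y&=H(w)z+K(y,v,w)y+b(v,w)u+D_2(v,w)+d_y(t),\\
\dot v&=S(\sigma)v,\qquad e=y-q(v,w).
\end{aligned}\tag{1}
$$

Here $u,y,e$ are scalar, the functions of $(y,v,w,\sigma)$ are $C^\infty$, and $b$ is nowhere zero and of unknown sign. The triple $(v(0),w,\sigma)$ lies in a compact set $\mathbb V\times\mathbb W\times\mathbb S$. We have added a piecewise continuous disturbance $d=\mathrm{col}(d_z,d_y)$ with $\bar d=\sup|d|\le1$. It is zero except in Lemmas 1 and 2 and Theorem 2.

Their regulator joins the nonlinear internal model of Xu, Wang and Chen (2016) to an extremum-seeking stabilizer of the type introduced by Scheinker and Krstić (2013, 2014). Lie bracket averaging (Dürr et al., 2013) shows that, at fixed gains, the ultimate error tends to zero as the dither frequency grows. The proof needs every modeled harmonic to be present in the steady-state input, although the theorem statements do not list this hypothesis. The same hypothesis appears in the recent design of Wang, Guay and Braatz (2026, Assumption 2.10).

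The estimator in this regulator is driven by the whole input, dither included. The dither cannot simply be withheld, because it is the only term through which $e$ reaches the internal model. The estimator therefore always sees a large sinusoid that is absent from the averaged system. This suggests the following question.

*Does the dither supply the excitation that the exosystem fails to provide, or does the estimator mistake it for a mode of the exosystem? How strong must the true harmonics be to compete with it?*

Drift and bursting under insufficient excitation are classical in adaptive control (Rohrs et al., 1985; Anderson, 1985). So is their analysis by averaging and slow manifolds (Riedle and Kokotović, 1986; Fu and Sastry, 1986), which we follow. In those works the drift is typically caused by disturbances or unmodeled dynamics. Here the model is exact, the regulator creates the perturbation itself, and the effect lies six orders beyond the Lie bracket approximation in the small parameter $\omega^{-1/2}$.

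Asymptotic regulation with an over-dimensioned internal model and a known control direction is well established (Liu, Chen and Huang, 2009; Isidori, Marconi and Praly, 2012). Robustness is more delicate. Switching leakage (Ioannou and Tsakalis, 1986; for regulators, Delli Priscoli, Marconi and Isidori, 2006) is known to give bounded estimates and mean-square error bounds. For general regressors, however, small perturbations can still cause bursts (Tsakalis, 1997). Mejia Uzeda and Broucke (2023) obtain robustness by estimating the unexcited subspace. For linear time-varying plants with a known control direction, Zha and Zhang (2026) obtain an ultimate bound through an error dead zone matched to a bound on the perturbation. Li and Weiss (2026) identify the active frequencies for known linear plants.

This paper proves three results.

1. At a set point with nonzero steady-state input, an internal model of order at least three learns the dither and switches itself off. This happens for every plant in the class, at every large fixed gain and every large frequency (Theorem 1).
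2. With switching leakage, the error obeys a semi-global, pointwise-in-time bound that is uniform in the level of excitation (Theorem 2). No order estimate, subspace estimate or error dead zone is used. To our knowledge this uniform bound is new even when the control direction is known.
3. Without leakage, harmonics of comparable small size $\delta$ around such a set point prevent the failure locally if $\delta\omega^{3/2}$ is large, and do not prevent it if $\delta\omega^{3/2}$ is small (Theorem 3).

Section 2 contains the assumptions and five lemmas. Section 3 proves the theorems, and Section 4 gives an example.

**Notation.** $|\cdot|$ is the Euclidean norm and $\mathbf e_j$ is the $j$th unit vector. For $a\in\mathbb R^n$, let $P_a(s)=s^n+a_ns^{n-1}+\dots+a_1$, and let $\Phi(a)$ be its companion matrix, with last row $-a^\top$. We put $\varepsilon=\omega^{-1/2}$ and write $T$ for the dither period.

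The letter $c$ denotes positive constants independent of the gains $k,\alpha$ and of the compact set $\mathbb X$ of initial plant and controller states. Constants $C$, and those in $O(\cdot)$, may depend on $k,\alpha,\mathbb X$. No constant depends on $\omega$, $t$ or $d$.

## 2. Preliminaries

### 2.1. Standard Assumptions

**Assumption 1.** For each $\sigma\in\mathbb S$, the spectrum of $S(\sigma)$ is simple and lies on the imaginary axis.

**Assumption 2.** $F(w)$ is Hurwitz on $\mathbb W$, and the regulator equations of (1) with $d=0$ have a smooth solution $\mathbf z(v,\sigma,w)$, $\mathbf u(v,\sigma,w)$.

**Assumption 3.** There is a continuous $a(\sigma)\in\mathbb R^n$ such that $P_a$ has distinct imaginary roots $i\nu_1,\dots,i\nu_n$ and $P_a(d/dt)\mathbf u=0$ along the exosystem.

Assumption 3 is the form in which Wang et al. (2023) use their hypothesis that $\mathbf u$ is polynomial in $v$. It gives

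$$
\mathbf u(t)=\sum_{j=1}^n\gamma_j\exp(i\nu_jt).\tag{2}
$$

By compactness, the $\gamma_j$ are uniformly bounded and the $\nu_j$ are uniformly separated. The excitation hypothesis, which we do **not** impose, is that all $\gamma_j$ are nonzero. It is Assumption 4 of that paper.

### 2.2. Nonlinear Internal Model and Augmented System

Let $M=\Phi(m)$ be Hurwitz, $N=\mathbf e_n$ and $\Theta>0$. The regulator is

$$
\begin{aligned}
u&=\sqrt{\alpha\omega}\,A(e)\cos(\omega t+\varphi(e))+\chi_s(\eta,\vartheta),\\
\dot\pi&=-\pi+u,\qquad \dot\eta=M\eta+N\pi,\\
\dot\vartheta&=\Theta\eta E-\lambda\Theta\,\mathrm{dz}(\vartheta),\qquad E=\pi-\eta^\top\vartheta,
\end{aligned}\tag{3}
$$

where $\lambda\in\{0,1\}$. For a smooth $\rho\ge1$, we allow either of the choices

$$
A=\rho(e),\quad\varphi=ke^2,\qquad\text{or}\qquad A=1,\quad\varphi=k\int_0^{e^2}\rho(s)\,ds .
$$

With $\lambda=0$ these are the two regulators of Wang et al. (2023). In both cases $\frac12A^2\varphi'=k\,r(e)e$, where $r\ge1$ is determined by $\rho$. We set $\kappa=k\alpha$. The estimate of $a$ is $\hat a=m-\vartheta$, and

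$$
\dot\eta_j=\eta_{j+1}\quad(j<n),\qquad E=\dot\eta_n+\hat a^\top\eta.\tag{4}
$$

Let $\ell_j=\mathrm{col}(1,i\nu_j,\dots,(i\nu_j)^{n-1})$. The steady states of $\vartheta$, $\eta$ and $\pi$ are

$$
\varrho=m-a,\qquad\theta=\sum_j\frac{\gamma_j\exp(i\nu_jt)}{(1+i\nu_j)P_m(i\nu_j)}\,\ell_j,\qquad\varpi=\varrho^\top\theta.\tag{5}
$$

They are smooth functions of $v$. With $\Phi=\Phi(a)=M+N\varrho^\top$, they satisfy $\dot\theta=\Phi\theta$ and $\mathbf u=\varrho^\top(\Phi+I)\theta$.

Fix $R$ with $|\theta|,|\varrho|\le R-1$ for all admissible data. Let $\mathbb K=\{|\vartheta|\le R\}$, and let $\mathrm{dz}(\vartheta)$ be $\vartheta$ minus its projection onto $\mathbb K$. The function $\chi_s$ is smooth and vanishes for $|\mathrm{col}(\eta,\vartheta)|\ge R_1$. For $|\eta|\le R$ and $\vartheta\in\mathbb K$ it equals

$$
\chi(\eta,\vartheta)=\vartheta^\top(M+N\vartheta^\top+I)\eta .
$$

The radial cutoff of Wang et al. (2023), taken with a large enough radius, has these properties.

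With $Z=\mathrm{col}(z-\mathbf z,\ \pi-\varpi-e/b,\ \eta-\theta)$, the input cancels from $\dot Z$. Up to terms bounded by $c\bar d$,

$$
\dot Z=\mathcal A(v)Z+\mathcal B(e,v)e,\qquad\dot e=\mathcal HZ+\mathcal K(e,v)e+b(u-\mathbf u).\tag{6}
$$

The matrix $\mathcal A$ is bounded and block triangular, with diagonal blocks $F,-1,M$. Hence there is a constant block diagonal $Q$ with $I/c\le Q\le cI$ and $Q\mathcal A+\mathcal A^\top Q\le-4I$. As in the original design, $\rho$ is fixed so as to dominate the nonlinearities: $|\mathcal B|^2+|\mathcal K|\le c\,r(e)$.

Replacing the dither term by $-\kappa b\,r(e)e$ gives the *Lie bracket system*. With $x=\mathrm{col}(Z,e)$ and $\Delta=\chi_s(\eta,\vartheta)-\mathbf u$, it consists of the $\vartheta$-equation and

$$
\dot x=g(x,v)+\mathrm{col}(0,b\Delta),\qquad g=\mathrm{col}\big(\mathcal AZ+\mathcal Be,\ \mathcal HZ+\mathcal Ke-\kappa b^2r(e)e\big).\tag{7}
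$$

Put $V(x)=Z^\top QZ+e^2$. By Young's inequality and $2be\Delta\le\kappa b^2e^2+\Delta^2/\kappa$, for large $\kappa$ we have

$$
\nabla V(x)\cdot\big[g(x,v)+\mathrm{col}(0,b\Delta)\big]\le-2|x|^2+\Delta^2/\kappa.\tag{8}
$$

Choose $e_0\in(0,1)$ such that $(r(e)e)'\ge3/4$ for $|e|\le e_0$. The same computation gives, for $|x|\le e_0$, any vector $Y$ and any scalar $\Delta'$,

$$
\nabla V(Y)\cdot\big[g_x(x,v)Y+\mathrm{col}(0,b\Delta')\big]\le-2|Y|^2+\Delta'^2/\kappa.\tag{9}
$$

**Lemma 1.** *Let Assumptions 1–3 hold and let $\kappa$ be large. For every compact $\mathbb X$ there is $t_1$ such that, for all large $\omega$, the solutions of (1), (3) from $\mathbb X$ exist for $t\ge0$ and satisfy $|Z|+|e|\le C$. Moreover, there is $\zeta=e+O(\varepsilon)$ such that $x=\mathrm{col}(Z,\zeta)$ satisfies (7) up to an error of size $C\varepsilon+c\bar d$, and*

$$
\dot V\le-|x|^2+\Delta^2/\kappa+C\varepsilon^2+c\bar d^2,\qquad|x(t)|^2\le c(1/\kappa+\bar d^2)\quad(t\ge t_1).\tag{10}
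$$

*Proof:* Let $\phi=\omega t+\varphi(e)$ and $\beta=\sqrt\alpha\,bA(e)$. Then $\dot e=g_0+\varepsilon^{-1}\beta\cos\phi$. Since $\chi_s$ is bounded, $g_0$ is bounded whenever $(Z,e)$ is, whatever $\vartheta$ may be. On bounded sets of $(Z,e)$,

$$
\tfrac{d}{dt}(\varepsilon\beta\sin\phi)=\varepsilon^{-1}\beta\cos\phi+\beta^2\varphi'\cos^2\phi+\beta\beta_e\sin\phi\cos\phi+O(\varepsilon).
$$

Define

$$
\zeta=e-\varepsilon\beta\sin\phi+\tfrac14\varepsilon^2\big(\beta^2\varphi'\sin2\phi-\beta\beta_e\cos2\phi\big).
$$

Then $\dot\zeta=g_0-\kappa b^2r(e)e+O(\varepsilon)$. This is (7) with the stated error, and (8) gives the first part of (10).

Because $|\Delta|\le c$, a large sublevel set of $V$ containing the initial data is invariant for small $\varepsilon$. The ultimate bound follows once $C\varepsilon^2\le1/\kappa$. The $\vartheta$-equation has linear growth in $\vartheta$, so there is no finite escape. $\square$

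We next measure only the part of the parameter error that affects regulation. Let $\Omega=[\theta,\Phi\theta,\dots,\Phi^{n-1}\theta]^\top$, so that $\dot\Omega=\Phi\Omega$, and put $h(\vartheta)=\Omega(\varrho-\vartheta)$. The $\ell_j$ form a uniformly well-conditioned basis. Thus (5) gives

$$
|h(\vartheta)|^2/c\le\sum_j|\gamma_j|^2\,|\ell_j^\top(\vartheta-\varrho)|^2\le c\,|h(\vartheta)|^2.\tag{11}
$$

Substitution shows that $\mathbf u-\chi(\theta,\vartheta)=(\Phi h)_1+(1+\vartheta_n)h_1$. Apply this identity at the projection of $\vartheta$ onto $\mathbb K$. Since $\chi_s$ is globally Lipschitz, we obtain

$$
\Delta^2\le c\Lambda,\qquad\Lambda:=|x|^2+|h|^2+|\mathrm{dz}(\vartheta)|^2.\tag{12}
$$

For the next lemma, order the modes so that $|\gamma_1|\ge\dots\ge|\gamma_n|$, and put $\gamma_0=1$.

**Lemma 2.** *In Lemma 1 let $\lambda=1$. For large $\kappa$, after enlarging $t_1$, we have $|\vartheta|\le c$ for $t\ge t_1$. There are functions $W_0,\dots,W_n$ with $V\le W_j\le C$ such that, for $t\ge t_1$,*

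$$
\dot W_j\le-\tfrac12\Lambda+c\sum_{i>j}|\gamma_i|^2W_i+C(\varepsilon^2+\bar d^2),\qquad|\gamma_j|^2W_j\le c\Lambda.\tag{13}
$$

*All constants are uniform on $\mathbb V\times\mathbb W\times\mathbb S$.*

*Proof:* For fixed $\vartheta'\in\mathbb K$, let $E'=\pi-\eta^\top\vartheta'$. We have $(\vartheta-\vartheta')^\top\eta=E'-E$ and $(\vartheta-\vartheta')^\top\mathrm{dz}\ge|\mathrm{dz}|^2$. Hence

$$
2(\vartheta-\vartheta')^\top\dot\vartheta\le\Theta\big(E'^2-E^2-2|\mathrm{dz}|^2\big).\tag{14}
$$

The choice $\vartheta'=0$, together with Lemma 1, gives the bound on $\vartheta$.

Define the nested convex sets

$$
\mathbb K_j=\{\vartheta'\in\mathbb K:\ \ell_i^\top(\vartheta'-\varrho)=0\ \text{ for } 1\le i\le j\}.
$$

Thus $\mathbb K_0=\mathbb K$ and $\mathbb K_n=\{\varrho\}$. Let $\vartheta^j$ be the point of $\mathbb K_j$ nearest to $\vartheta$, and let $\mathrm{dist}_j=|\vartheta-\vartheta^j|$. For $i>j$,

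$$
|\ell_i^\top(\vartheta^j-\varrho)|=|\ell_i^\top(\vartheta^j-\vartheta^i)|\le c\,\mathrm{dist}_i .
$$

The gradient of $\mathrm{dist}_j^2$ is $2(\vartheta-\vartheta^j)$. For $|\vartheta'|\le c$ we also have $|E'-h_1(\vartheta')|\le c|x|+C\varepsilon$. Therefore (11) and (14) give

$$
\tfrac d{dt}\mathrm{dist}_j^2\le-\Theta\big(E^2+2|\mathrm{dz}|^2\big)+c|x|^2+c\sum_{i>j}|\gamma_i|^2\mathrm{dist}_i^2+C\varepsilon^2 .
$$

Next, $\dot h=\Phi h-\Omega\dot\vartheta$, and $(\Phi,\mathbf e_1^\top)$ is observable. Output injection therefore gives $Q_1>0$ with

$$
\begin{aligned}
\tfrac d{dt}\,h^\top Q_1h&\le-|h|^2+c\big(h_1^2+|\dot\vartheta|^2\big)\\
&\le-|h|^2+c\big(E^2+|\mathrm{dz}|^2+|x|^2\big)+C\varepsilon^2 .
\end{aligned}
$$

Set

$$
W_j=c_2V+c_1\mathrm{dist}_j^2+h^\top Q_1h .
$$

Choose $c_1$, and then $c_2\ge1$, so that the terms in $E,\mathrm{dz},h,x$ sum to at most $-\Lambda$. These choices do not depend on $\kappa$. By (12), the remaining term $c_2\Delta^2/\kappa$ is at most $\Lambda/2$ for large $\kappa$. This proves the first inequality in (13).

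For the second, set to zero the coordinates $\ell_i^\top(\vartheta-\varrho)$ with $i\le j$, together with their conjugates. This gives a real vector $\vartheta''$ with $|\gamma_j||\vartheta-\vartheta''|\le c|h|$, by (11) and the ordering of the modes.

Let $s=|\vartheta-\vartheta''|+|\mathrm{dz}|$. Since $|\vartheta''|\le R+s$ and $|\varrho|\le R-1$, the point $(\vartheta''+s\varrho)/(1+s)$ lies in $\mathbb K_j$. It is within $2Rs$ of $\vartheta''$. Hence $|\gamma_j|^2\mathrm{dist}_j^2\le c\Lambda$, which proves the claim. $\square$

### 2.3. Averaging Beyond the Lie Bracket

**Lemma 3.** *Let $\lambda=0$, $n\ge3$ and $X=\mathrm{col}(v,z,e,\pi,\eta,\hat a)$. On any compact set and for small $\varepsilon$, a $T$-periodic change of variables puts the closed loop in the form*

$$
\dot X=f(X,\varepsilon)+O(\varepsilon^7).
$$

*The change leaves $v$ unchanged and is $O(\varepsilon)$-close to the identity. Both estimates hold in $C^1$. The field $f$ is smooth, $f(\cdot,0)$ is the Lie bracket system, and $f_{\eta_j}=\eta_{j+1}$ for $j<n$. For a smooth function $\bar E(X,\varepsilon)$ with $\bar E(X,0)=E$,*

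$$
f_{\hat a}=-\Theta\eta\bar E+\frac{\Theta\alpha A^2}{2}\,\varepsilon^6\Big[\mathbf e_{n-1}-\Big(\hat a_n-\Theta|\eta|^2+\frac{A'}{A}f_e\Big)\mathbf e_n\Big]+O(\varepsilon^7).\tag{15}
$$

*Proof:* We use the standard construction of higher-order averaging (Sanders, Verhulst and Murdock, 2007). The closed loop is $\dot X=\mathcal P(X)+\varepsilon^{-1}\mathcal G(X,s)$ with $s=\omega t$, where $\mathcal G$ has zero mean in $s$. Seek $\tilde X=\sum_{l=1}^8\varepsilon^lX_l(\bar X,s)$, periodic with zero mean, and $f=\sum_{l=0}^6\varepsilon^lf_l(\bar X)$, such that

$$
f+\mathcal L\tilde X=\mathcal P(\bar X+\tilde X)+\varepsilon^{-1}\mathcal G(\bar X+\tilde X,s)+O(\varepsilon^7),\qquad\mathcal L=\varepsilon^{-2}\partial_s+f\cdot\partial_{\bar X}.
$$

At order $\varepsilon^l$, the mean of this equation determines $f_l$ and its oscillating part determines $X_{l+2}$. The substitution $X=\bar X+\tilde X$ then gives the stated form. Since $\tilde e=\varepsilon\beta\sin(s+\varphi(\bar e))+O(\varepsilon^2)$, the dither term has mean $-\kappa b\,r(\bar e)\bar e+O(\varepsilon)$. This identifies $f_0$.

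Write $\langle\cdot\rangle$ for the mean, a tilde for the oscillating part, and $\bar E=\langle E\rangle$. Taking means gives the formula for $f_{\eta_j}$ and

$$
f_{\hat a}=-\Theta\bar\eta\bar E-\Theta\langle\tilde\eta\tilde E\rangle+O(\varepsilon^7).
$$

If a zero-mean expansion $Y$ satisfies $\mathcal LY=O(\varepsilon^l)$, comparison of the lowest powers of $\varepsilon$ gives $Y=O(\varepsilon^{l+2})$. It follows first that $\tilde\eta$ and $\tilde a$ are $O(\varepsilon^3)$. With $\psi=s+\varphi(\bar e)$ and $\beta_0=\sqrt\alpha A(\bar e)$, it then gives successively

$$
\begin{aligned}
\tilde\pi&=\varepsilon\beta_0\sin\psi+O(\varepsilon^2),&\tilde\eta_n&=-\varepsilon^3\beta_0\cos\psi+O(\varepsilon^4),\\
\tilde\eta_{n-1}&=-\varepsilon^5\beta_0\sin\psi+O(\varepsilon^6),&\tilde\eta_j&=O(\varepsilon^7)\quad(j\le n-2).
\end{aligned}
$$

Since $\tilde E=\tilde\pi+O(\varepsilon^3)$, the first $n-1$ components of (15) follow.

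For the last component, note that $\mathcal L(\tilde a+\Theta\bar\eta\tilde\eta_n)=O(\varepsilon^3)$, so $\tilde a=-\Theta\bar\eta\tilde\eta_n+O(\varepsilon^5)$. By (4),

$$
\tilde E=\mathcal L\tilde\eta_n+(\bar a_n-\Theta|\bar\eta|^2)\tilde\eta_n+O(\varepsilon^5).
$$

Finally, $\langle\tilde\eta_n^2\rangle=\frac12\beta_0^2\varepsilon^6+O(\varepsilon^7)$ and $\langle\tilde\eta_n\mathcal L\tilde\eta_n\rangle=\frac12f\cdot\partial_{\bar X}\langle\tilde\eta_n^2\rangle$. These give the last component of (15). $\square$

### 2.4. Dynamics Near a Set Point

**Assumption 4 (set point).** The order is $n\ge3$. The parameters $w,\sigma$ are fixed, and $v_0\in\mathbb V$ satisfies $S(\sigma)v_0=0$ and $\mathbf u_0:=\mathbf u(v_0,\sigma,w)\ne0$.

Under this assumption $a_1=0$ and $\theta(v_0)=(\mathbf u_0/m_1)\mathbf e_1$. Wherever it is in force, constants may also depend on $v_0$. We split the state into

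$$
\xi=\mathrm{col}(Z,e,\hat a_1),\qquad p=\mathrm{col}(\hat a_2,\dots,\hat a_n),
$$

and put $p^*=\mathrm{col}(a_2,\dots,a_n)$.

**Lemma 4.** *Let Assumptions 1–4 hold, with $\lambda=0$, $v\equiv v_0$ and $\kappa$ large. The Lie bracket system has a smooth manifold of equilibria $\xi=\xi_0(p)$, $p\in\mathbb R^{n-1}$, on which $\hat a_1=0$ and $\eta_1\neq0$. It has the following properties.*

1. *The Jacobian $J(p)$ of the $\xi$-equation is Hurwitz.*
2. *$\xi_0(p)=0$ for $|p-p^*|\le1$. Where $|\vartheta|\ge R_1$, the $e$-component of $\xi_0$ is a constant $e^*\ne0$.*
3. *The solutions from a compact set are uniformly bounded. For every $\epsilon_1>0$, each of them comes within $\epsilon_1$ of the manifold before a common time $t_2$.*

*Proof:* Decrease $e_0$ so that $|\eta_1|\ge|\theta_1|/2$ for $|x|\le e_0$. By (8), for large $\kappa$ the solutions from a compact set enter a sublevel set of $V$ inside this ball in bounded time, and remain there.

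Freeze $\hat a=\mathrm{col}(0,p)$. By (9) with $|\Delta'|\le c|Y|$, the $x$-system is contracting on the ball. It therefore has exactly one equilibrium there, which is smooth in $p$. By (4), $\dot x=0$ implies $\eta=\eta_1\mathbf e_1$ and $E=\hat a_1\eta_1$. Within the ball, the equations $\dot x=0$, $E=0$ thus describe exactly the graph of a smooth map $\xi_0$.

For property 1, let $(Y,Y_0)$ be a variation of $(x,\hat a_1)$. Then $\dot Y_0$ equals $-\Theta\eta_1^2Y_0$ plus a linear function of $Y$. If $|\vartheta|\le R_1$, this gives $\frac d{dt}Y_0^2\le-Y_0^2/c+c|Y|^2$. By (9) with $|\Delta'|\le c(|Y|+|Y_0|)$, the function $cV(Y)+Y_0^2$ is a strict Lyapunov function for large $\kappa$. If $|\vartheta|>R_1$, then $J(p)$ is block triangular with Hurwitz diagonal blocks.

For property 2, $\hat a_1=0$ implies $h=0$. If also $|p-p^*|\le1$, then $\vartheta\in\mathbb K$, and (12) shows that $x=0$ is the equilibrium. If $|\vartheta|\ge R_1$, the equilibrium solves $g(x,v_0)=\mathrm{col}(0,b\mathbf u_0)$, which does not involve $p$. Here $e=0$ would force $Z=0$ and then $\mathbf u_0=0$. Hence $e^*\ne0$.

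For property 3, we have $\frac d{dt}|\vartheta|^2\le\Theta\pi^2$, so $\vartheta$ is uniformly bounded up to the entry time. Afterwards we use a Krasovskii-type function. Apply (9) to $Y=\dot x$ and $\Delta'=\dot\Delta$, noting that $|\dot\Delta|\le c(|\dot x|+|E|)$. By (4),

$$
\Theta^{-1}\tfrac d{dt}|\hat a|^2=-2(E-\dot\eta_n)E\le|\dot x|^2-E^2 .
$$

For large $\kappa$ it follows that

$$
\tfrac d{dt}\big[V(\dot x)+|\hat a|^2/\Theta\big]\le-\tfrac12\big(|\dot x|^2+E^2\big).
$$

This bounds $\hat a$ and $\int(|\dot x|^2+E^2)\,dt$ uniformly. On the resulting compact set, the integrand has a positive minimum outside the $\epsilon_1$-neighborhood of the manifold. This gives $t_2$. $\square$

The number $e^*=-\mathbf u_0/(\kappa b\,r(0))+O(\kappa^{-2})$ is the offset of the averaged loop with no internal model at all.

Now use the variables of Lemma 3. For bounded $p$ and small $\varepsilon$, the implicit function theorem solves $f_\xi=0$ at $v=v_0$. The solution $\xi_\varepsilon(p)$ is smooth in $(p,\varepsilon)$ and equals $\xi_0(p)$ at $\varepsilon=0$. Put

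$$
\mu=\xi-\xi_\varepsilon(p),\qquad\delta=\sup_t|v(t)-v_0| .
$$

Define the reduced system $dp/d\tau=\Gamma(p)$ by

$$
\frac{d\hat a_{n-1}}{d\tau}=\frac{\Theta\alpha A^2}2,\qquad\frac{d\hat a_n}{d\tau}=-\frac{\Theta\alpha A^2}2\big(\hat a_n-\Theta\eta_1^2\big),\tag{16}
$$

with the other components constant. Here $A$ and $\eta_1$ are evaluated at $\xi_0(p)$.

**Lemma 5.** *Let Assumptions 1–4 hold, with $\lambda=0$ and $\kappa$ large, and fix $C_2$. If $\varepsilon$, $\delta$ and $|\mu(t_0)|$ are small enough, then, as long as $|p|\le C_2$,*

$$
|\mu(t)|\le C\big(|\mu(t_0)|\exp(-(t-t_0)/C)+\delta+\varepsilon^6\big),\tag{17}
$$

$$
\dot p=\varepsilon^6\Gamma(p)+O\big(|\mu|^2+\delta^2+\varepsilon^7\big).\tag{18}
$$

*Proof:* At $\mu=0$, $v=v_0$, we have $f_\eta=0$, $f_e=0$ and $f_{\hat a_1}=0$. Thus $\eta_2=\dots=\eta_n=0$ there. Since $n\ge3$ and $\eta_1\ne0$, the first component of (15) gives $\bar E=O(\varepsilon^7)$ there.

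Consequently $\eta_2,\dots,\eta_n$ and $\bar E$ are $O(|\mu|+\delta+\varepsilon^7)$ nearby. The remaining components of (15) now give (18). Moreover,

$$
\dot\mu=J(p)\mu+O\big(|\mu|^2+\varepsilon|\mu|+\delta+\varepsilon^6\big).
$$

Let $Q_2(p)$ solve $Q_2J+J^\top Q_2=-I$. Since $\dot p$ is small,

$$
\tfrac d{dt}\,\mu^\top Q_2\mu\le-\tfrac12|\mu|^2+C(\delta+\varepsilon^6)^2
$$

for small $|\mu|$. This proves (17). $\square$

## 3. Main Results

### 3.1. The Regulator Learns Its Dither

**Theorem 1.** *Let Assumptions 1–4 hold, with $\lambda=0$ and $v\equiv v_0$. There is $\kappa^*$ with the following property. For all $k,\alpha>0$ with $k\alpha\ge\kappa^*$ and every compact $\mathbb X$, there are $C$ and $\omega^*$ such that, for $\omega\ge\omega^*$, every solution of (1), (3) from $\mathbb X$ satisfies:*

1. *$\chi_s(\eta(t),\vartheta(t))=0$ for all $t\ge C\omega^3$.*
2. *$\limsup_{t\to\infty}|e(t)-e^*|\le C\omega^{-1/2}$, where $e^*\ne0$ does not depend on $\omega$.*
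3. *$\hat a$ is bounded. For each of its limit points $a_\infty$, the polynomial $P_{a_\infty}$ has a root within $C\omega^{1-1/(2n)}$ of each of $\pm i\omega$.*

*The solution with the exact initial data $Z=0$, $e=0$, $\vartheta=\varrho$ satisfies $|e(t)|\le C\omega^{-1/2}$ for $t\le\omega^3/C$.*

*Proof:* The last assertion follows from Lemma 5. Indeed, $\mu(0)=O(\varepsilon)$, and $p$ needs time at least $\omega^3/C$ to leave the region where $\xi_0=0$. The other assertions are proved in four steps. Put $R_2=|m|+R_1$, so that $|\hat a|\ge R_2$ implies $\chi_s=0$.

*Step 1: the estimate leaves the support of $\chi_s$.* For later use, this step allows $\delta\le c_0\varepsilon^3$, with $c_0$ to be chosen.

Let $C_1$ bound $|p|$ along the Lie bracket solutions from $\mathbb X$. In (16), $\hat a_{n-1}$ increases at rate at least $\Theta\alpha/2$. Hence there is $\tau_1>0$ such that the reduced solutions from $|p|\le C_1+1$ have $\hat a_{n-1}\ge R_2+3$ for $\tau\geq\tau_1$. Let $C_2-1$ bound these solutions on $[0,\tau_1+1]$.

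Fix a small $\epsilon_1$. By Lemma 4 and continuous dependence on $[0,t_2]$, for large $\omega$ each true solution has $|\mu(t_0)|\le2\epsilon_1$ and $|p(t_0)|\le C_1+1$ at some $t_0\le t_2$.

Put $\tau=\varepsilon^6(t-t_0)$. By (17), (18) and Gronwall's inequality, $p$ follows a solution of (16) on $[0,\tau_1+1]$ with error at most $C(\epsilon_1^2+c_0^2+\varepsilon)$. Choose $\epsilon_1$, $c_0$ and $\varepsilon$ so that this error is below $1/2$.

In the original variables we then have $\hat a_{n-1}\ge R_2+2$ on an interval of length $\omega^3$. This interval ends at a time $t_3\le C\omega^3$ at which $|\hat a|\le C$ and $e=e^*+O(\varepsilon)$.

*Step 2: the regressor becomes periodic.* Let $\delta=0$ again. While $\chi_s=0$, the $(Z,e)$-system does not involve $\vartheta$. After averaging, it is an $O(\varepsilon)$ perturbation in $C^1$ of a system that is contracting by (9). It therefore has a $T$-periodic solution with $e=e^*+O(\varepsilon)$, which attracts nearby solutions at rate $1/C$.

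Let $\eta^\circ$ be the regressor on this periodic solution. Put $\psi=\omega t+\varphi(e^*)$ and $\beta_0=\sqrt\alpha A(e^*)$. Then $\ddot\eta_n^\circ=\varepsilon^{-1}\beta_0\cos\psi+O(1)$. Derivatives of periodic functions have zero mean, so successive integration gives

$$
\begin{aligned}
\dot\eta^\circ_n&=\varepsilon\beta_0\sin\psi+O(\varepsilon^2),&\eta^\circ_n&=-\varepsilon^3\beta_0\cos\psi+O(\varepsilon^4),\\
\eta^\circ_{n-1}&=-\varepsilon^5\beta_0\sin\psi+O(\varepsilon^6),&\eta^\circ_j&=O(\varepsilon^7)\quad(2\le j\le n-2).
\end{aligned}\tag{19}
$$

Also, $\eta_1^\circ$ is within $O(\varepsilon)$ of a nonzero constant.

*Step 3: the estimator driven by $\eta^\circ$ never returns.* Consider the linear periodic system

$$
\dot{\hat a}=-\Theta\eta^\circ E,\qquad E=\dot\eta^\circ_n+\hat a^\top\eta^\circ.\tag{20}
$$

Put $\varsigma=\hat a-\omega^2\mathbf e_{n-1}$. By (19), $E=\varsigma^\top\eta^\circ+O(\varepsilon^2)$. Hence

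$$
\tfrac d{dt}|\varsigma|^2\le-\Theta E^2+C\varepsilon^4.\tag{21}
$$

Let $C_3$ exceed both $R_2+1$ and the bound on $|\hat a(t_3)|$. Let $T_*$ be the least multiple of $T$ above $L\omega^5$. We claim that, for a large constant $L$ and all large $\omega$, any solution of (20) with $|\hat a(t')|\le C_3$ satisfies

$$
\begin{aligned}
|\varsigma|&\le|\varsigma(t')|+o(1)&&\text{on }[t',t'+T_*],\\
|\varsigma|&\le\omega^2/4&&\text{on }[t'+T_*,t'+2T_*].
\end{aligned}\tag{22}
$$

On $[t',t'+2T_*]$, inequality (21) gives $\int E^2=O(\omega^4)$. By (19) and the Cauchy–Schwarz inequality, the components $\hat a_j$ with $2\le j\le n-2$ are $O(\omega)$ on this interval.

Let $\|\cdot\|$ be the root mean square over one period $[t,t+T]$. During that period $\hat a$ varies by at most $CT\|E\|$. The functions $\eta_1^\circ$, $\varepsilon^{-5}\eta^\circ_{n-1}$ and $\varepsilon^{-3}\eta^\circ_n$ are within $O(\varepsilon)$ of fixed nonzero multiples of $1$, $\sin\psi$ and $\cos\psi$. Therefore

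$$
(1+CT)\|E\|+C\varepsilon^2\ \ge\ \|\varsigma(t)^\top\eta^\circ(\cdot)\|\ \ge\ \varepsilon^5\big(|\varsigma(t)|/C-O(\omega)\big).
$$

Only the $O(\omega)$ term depends on $L$. Thus, while $|\varsigma(t)|\ge\omega^2/5$, we have $\|E\|\ge\varepsilon/C$. By (21), $|\varsigma|^2$ then drops by at least $T/(C\omega)$ per period, and it rises by at most $CT\varepsilon^4$ within a period.

Since $|\varsigma(t')|^2\le2\omega^4$, the level $\omega^2/5$ is reached before $t'+T_*$ if $L$ is large. From then until $t'+2T_*$, (21) allows $|\varsigma|^2$ to grow by only $O(\omega^3)$. This proves (22).

Let $a^\circ(t)$ solve (20) with $a^\circ(t_3)=\hat a(t_3)$. By Step 1, $|\varsigma(t_3)|\le\omega^2-R_2-2+o(1)$. So (22) gives $|a^\circ|>R_2+1$ on $[t_3,t_3+T_*]$.

The difference $a^\circ(t+T_*)-a^\circ(t)$ solves the homogeneous part of (20), so its norm does not increase. By (22), this norm is at most $\omega^2/2$ for $t\ge t_3+T_*$. If $|a^\circ(t)|\le R_2+1$ at such a time, then (22) with $t'=t$ would give $|a^\circ(t+T_*)|\ge3\omega^2/4$, a contradiction. Hence $|a^\circ(t)|>R_2+1$ for all $t\ge t_3$.

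*Step 4: the true solution.* As long as $\chi_s$ remains zero after $t_3$, Steps 1 and 2 give

$$
|\eta-\eta^\circ|+|\dot\eta_n-\dot\eta_n^\circ|\le C\exp\big(-(\omega^3+t-t_3)/C\big).
$$

By (21), $|a^\circ(t)|\le C(\omega^2+\sqrt{t-t_3})$. The difference $\hat a-a^\circ$ thus solves a linear equation with matrix $-\Theta\eta\eta^\top\le0$ and a forcing whose norm has integral $o(1)$. It follows that $|\hat a-a^\circ|\le1/2$, so $|\hat a|$ never falls to $R_2$. This proves assertion 1, and Step 2 then gives assertion 2.

The true $\hat a$ now solves (20) with an exponentially decaying forcing. On the span of the values of $\eta^\circ$, the homogeneous period map of (20) is a strict contraction. On the orthogonal complement, the right-hand side of (20) has no component. Hence $\hat a$ converges to a $T$-periodic solution of (20).

On that periodic solution, (21) gives $\|E\|\le C\varepsilon^2$. Freezing it at any of its values $a_\infty$ gives

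$$
\|P_{a_\infty}(d/dt)\,\eta_1^\circ\|\le C\varepsilon^2 .
$$

By (19), the Fourier coefficient of $\dot\eta_n^\circ=(d/dt)^n\eta_1^\circ$ at frequency $\omega$ has modulus at least $\varepsilon/C$. Therefore $|P_{a_\infty}(i\omega)|\le C\varepsilon\omega^n$. Since $P_{a_\infty}$ is real and monic of degree $n$, assertion 3 follows. $\square$

**Remark 1.** The excitation hypothesis therefore cannot be dropped from the conclusion of Wang et al. (2023) that, at fixed gains, the ultimate error vanishes as $\omega\to\infty$. Their conclusion under that hypothesis is not contradicted. The offset $e^*$ can be reduced by increasing $\kappa$, but that requires no internal model. Assertions 1–3 use only that $\chi_s$ is smooth and compactly supported, so no other cutoff of this kind avoids the failure.

### 3.2. Regulation Without Excitation

**Theorem 2.** *Let Assumptions 1–3 hold and let $\lambda=1$. There is $\kappa^*$ with the following property. For all $k,\alpha>0$ with $k\alpha\ge\kappa^*$ and every compact $\mathbb X$, there are $C$ and $\omega^*$ such that, for $\omega\ge\omega^*$, every solution of (1), (3) from $\mathbb X$ is bounded and satisfies*

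$$
|e(t)|\le C\Big(\frac1{\sqrt{1+t}}+\frac1{\sqrt\omega}+\bar d\Big),\qquad t\ge0.\tag{23}
$$

*The same $\kappa^*$, $C$ and $\omega^*$ serve for all $(v(0),w,\sigma)\in\mathbb V\times\mathbb W\times\mathbb S$ and all disturbances with $\bar d\le1$.*

*Proof:* Boundedness follows from Lemmas 1 and 2. It suffices to prove (23) with time measured from $t_1$. Put $Y_j=|\gamma_j|^2W_j$. By (13),

$$
\dot Y_j\le|\gamma_j|^2\Big(-\frac{Y_j}c+c\sum_{i>j}Y_i+C(\varepsilon^2+\bar d^2)\Big).
$$

Integrating over $[t/2,t]$ and using $W_j\le C$ gives

$$
Y_j(t)\le C|\gamma_j|^2\exp\Big(-\frac{|\gamma_j|^2t}{2c}\Big)+C\sup_{[t/2,t]}\sum_{i>j}Y_i+C(\varepsilon^2+\bar d^2).
$$

The first term is at most $C/t$, whatever the value of $\gamma_j$. Downward induction on $j=n,\dots,0$ therefore gives

$$
Y_j(t)\le C(1/t+\varepsilon^2+\bar d^2).
$$

Finally, $\zeta^2\le V\le Y_0\le C$ and $e=\zeta+O(\varepsilon)$. $\square$

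**Remark 2.** The leakage term is classical. What is added here is the uniform pointwise estimate, which comes from the nested sets $\mathbb K_j$. A harmonic of size $\gamma$ is identified at a rate proportional to $\gamma^2$, but it also contributes only $O(\gamma^2)$ to the squared error.

The term $\omega^{-1/2}$ in (23) cannot be improved. Since $\dot\zeta$ is bounded, $e$ oscillates with amplitude $\varepsilon|\beta|+O(\varepsilon^2)$ in every period.

### 3.3. The Excitation Threshold

We return to the original regulator and let $v$ oscillate around the set point, with $\delta=\sup_t|v(t)-v_0|$.

**Theorem 3.** *Let Assumptions 1–4 hold, let $\lambda=0$, and fix $k,\alpha>0$ with $k\alpha$ large.*

1. *There is $c_0>0$ such that, for every compact $\mathbb X$ and all large $\omega$, the condition $\delta\le c_0\omega^{-3/2}$ implies*
$$\limsup_{t\to\infty}|e(t)|\ge|e^*|-C\omega^{-1/2}$$
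*for every solution from $\mathbb X$.*
2. *For every $g_*>0$ there are $C_0,\delta_1>0$ and a neighborhood of $(Z,e,\vartheta)=(0,0,\varrho)$ with the following property. If $\min_{1\le j\le n}|\gamma_j|\ge g_*\delta$ and $C_0\omega^{-3/2}\le\delta\le\delta_1$, then every solution from this neighborhood satisfies*
$$\limsup_{t\to\infty}|e(t)|\le C\omega^{-1/2}.$$

*The constants and the neighborhood may depend on $k,\alpha$, but not on $\delta$ or $\omega$.*

*Proof:* For assertion 1, apply Step 1 of Theorem 1 to the compact set $\{|Z|\le1,\ |e|\le1,\ |\vartheta|\le R_1\}$, and take $c_0$ from that step. The step is uniform in the initial time.

Suppose that $|\vartheta|\le R_1$ at arbitrarily late times. By Lemma 1, the solution is then in this compact set at arbitrarily late times. Each such time is followed by one at which $e=e^*+O(\varepsilon)$.

Otherwise $\chi_s=0$ from some time on. By Lemma 1, $x$ then satisfies $\dot x=g(x,v_0)-\mathrm{col}(0,b\mathbf u_0)+O(\varepsilon)$ in the ball $|x|\le e_0$. Inequality (9) gives $\limsup|e-e^*|\le C\varepsilon$. This proves assertion 1.

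For assertion 2, note that a large $C_0$ forces $\omega$ to be large. We work in the variables of Lemma 5, for as long as $|p-p^*|\le1/2$. There $\xi_0=0$, so $\xi_\varepsilon=O(\varepsilon)$ in $C^1$. Put $\Xi=|\mu|+\delta$.

The smooth function

$$
f_\xi(\mu+\xi_\varepsilon(p),p,v,\varepsilon)-f_\xi(\mu,p,v,0)
$$

vanishes at $\varepsilon=0$, and also at $(\mu,v)=(0,v_0)$. It is therefore $O(\varepsilon\Xi)$.

By the proof of Lemma 5, each of $\eta_2,\dots,\eta_n,\bar E$ is $O(\varepsilon^7)$ at $(\mu,v)=(0,v_0)$. As a function of $(\mu,p,v,\varepsilon)$, each therefore differs by $O(\varepsilon\Xi+\varepsilon^7)$ from its value at $\varepsilon=0$, and that value is $O(\Xi)$.

Consequently $(\mu,p)$ solves the Lie bracket system with two additive errors:

$$
O(\varepsilon\Xi+\varepsilon^6)\ \text{ in the }\xi\text{-equation},\qquad O(\varepsilon\Xi^2+\varepsilon^6)\ \text{ in the }p\text{-equation}.
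$$

Evaluate $W_n=c_2V+c_1|\hat a-a|^2+h^\top Q_1h$ at $(\mu,p)$. In the region considered, $\mathrm{dz}=0$. The proof of Lemma 2, with $\varepsilon=\bar d=0$, shows that the derivative of $W_n$ along the Lie bracket field is at most $-g_*^2\delta^2W_n/c$.

Since $a_1=0$ and $h=O(\Xi)$, we have $\partial_\mu W_n=O(\Xi)$ and $\partial_pW_n=O(1)$. Hence

$$
\dot W_n\le-\delta^2W_n/C+C(\varepsilon\Xi^2+\varepsilon^6).
$$

By (17), $\Xi^2\le C(\exp(-t/C)+\delta^2)$. Integration gives

$$
W_n(t)\le W_n(0)+C\big(\varepsilon+\varepsilon^6/\delta^2\big)\le W_n(0)+C\big(\varepsilon+C_0^{-2}\big).
$$

Choose the neighborhood and $\delta_1$ small, and $C_0$ large. Then $|p-p^*|\le1/4$ and $|\mu|\le1/4$, so the estimates hold for all time.

Thus $\vartheta$ remains in $\mathbb K$, and the solution also solves (3) with $\lambda=1$. Theorem 2 gives the conclusion. $\square$

**Remark 3.** Assertion 1 applies even when every $\gamma_j$ is nonzero, that is, when the excitation hypothesis holds. For harmonics of comparable small size $\delta$, the frequency that the original regulator needs for local regulation is therefore of order $\delta^{-2/3}$. With leakage, one frequency serves for all $\delta$.

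## 4. Example

Consider an integrator disturbed by a biased sinusoid:

$$
\dot y=bu+v_1+v_2,\qquad e=y,\qquad\dot v_1=0,\quad\dot v_2=\sigma v_3,\quad\dot v_3=-\sigma v_2 .
$$

Let $b\ne0$, $v_1\ne0$, and let $\sigma$ range over a compact interval of positive numbers. Then $n=3$ and $P_a(s)=s^3+\sigma^2s$. The choice $\rho=1$ is admissible and makes the two regulators coincide. The sinusoid has amplitude $\delta=(v_2^2+v_3^2)^{1/2}$, and the two oscillatory coefficients in (2) have modulus $\delta/(2|b|)$. Both parts of Theorem 3 therefore apply.

Suppose that the sinusoid is absent and the regulator is initialized exactly. By (16), on the time scale $\omega^3$ the estimate of $\sigma^2$ is

$$
\hat a_2(t)=\sigma^2+\frac{\Theta\alpha}{2\omega^3}\,t+O(\omega^{-1/2}).
$$

The error remains $O(\omega^{-1/2})$ until the estimate reaches the cutoff. It then moves to within $O(\omega^{-1/2})$ of $e^*=v_1/(\kappa b^2)$ and stays there.

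For the values $\Theta=10$ and $\alpha=4$ used by Wang et al. (2023), and for $\omega=100$, the leading term changes $\hat a_2$ by one unit in $5\times10^4$ time units. This figure is an evaluation of the formula, not a simulation. It shows why a run of ordinary length would not reveal the drift.

## 5. Conclusion

Near a set point with nonzero steady-state input, the dither of the extremum-seeking regulator competes with the exogenous signal for an internal model of order at least three. If the signal is constant, the estimator learns the dither and the internal model is switched off permanently. Small harmonics of comparable size restore local regulation at a threshold of order $\omega^{-3/2}$. Switching leakage removes the problem and gives a semi-global error bound that is uniform in the level of excitation.

Two cases are not settled here. For large oscillatory signals with missing modes, the drift formula (15) still holds, but the plant and the cutoff can generate further harmonics that compete with the dither. Also, the constant in (23) depends on the separation of the modeled frequencies, so colliding frequencies are not covered.
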